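\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\s}[1]{\mathcal{#1}}
\newcommand{\tv}{\operatorname{tv}}
\newcommand{\inprob}{\stackrel{P_0}{\longrightarrow}}
\newcommand{\indist}{\stackrel{d}{\longrightarrow}}
\newcommand{\op}{o_{P_0}}
\newcommand{\Op}{O_{P_0}}
\allowdisplaybreaks

\title{A short proof of the validity of nonparametric tests\\ of the causal null with non-discrete exposures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An exposure has no average causal effect when its dose-response curve is constant. \citet{W} constructed cross-fitted tests of this hypothesis that allow any distribution of the exposure, and derived their consistency, asymptotic size and local power. That derivation uses entropy bounds for empirical processes, $U$-processes, Gaussian processes and convex hulls. In this article, we obtain all of these results from one consequence of Doob's inequality, applied to functions of bounded variation. The proof uses no covering numbers and assumes no Donsker or bootstrap theorem. It covers every $L_p$ statistic, needs only two moments of the outcome, and does not restrict the complexity of the nuisance estimators. At two points the original proofs use something different from what is printed in the main text. We follow the proofs, and show by example that under either literal reading the type I error rate can tend to one.
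\end{abstract}

\section{Introduction}

\subsection{Motivation and literature review}

A first question in the analysis of an observational study is often whether the exposure matters at all. If every confounder has been measured, this can be posed as the question of whether a covariate-adjusted regression curve is constant. For a continuous exposure the curve cannot be estimated nonparametrically at the rate $n^{-1/2}$, but its primitive can. \citet{W} used this fact to build tests from $L_p$ norms of a cross-fitted estimator of the primitive, with critical values simulated from an estimated Gaussian process. The main result of that article is that the estimator is uniformly asymptotically linear and the tests have asymptotically correct size (Theorems 3 and 4 there; we refer throughout to the arXiv version).

The original proof treats each approximation with a separate tool. The estimation error is expanded with five remainder terms. One is controlled by a uniform entropy integral, and another by a $U$-process inequality of \citet{WGC}. The simulated process is analyzed by chaining, after its covariance has been shown to be uniformly consistent. The use of an empirical norm in the statistic is justified through the entropy of a convex hull.

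Subsequent work has developed other tests. \citet{Doss} proposed a different doubly-robust test for continuous treatments. \citet{Hudson} replaced the indicators that define the primitive by general classes of functions, assuming a bounded outcome and a Donsker condition on the estimated influence functions. The general limit theorem of \citet{Osom} for related constancy hypotheses takes a Donsker condition and uniform negligibility of the remainder as assumptions. We are not aware of an earlier simplification of the proof under the conditions of \citet{W}.

\subsection{Contribution and organization of the article}

In this article, we give a short proof of the main result of \citet{W}, and with it the other four theorems of that article. We regard each summand as a function of the exposure threshold, with the observation held fixed. Its total variation is then at most a constant times $1+|Y|$. A Gaussian sum of such functions is an average of random walks, so Doob's inequality controls its supremum. We apply this one bound (1) to two halves of a fold, which linearizes the estimator without $U$-process theory, and (2) between consecutive quantiles of the exposure, which proves tightness of the estimator and of the simulated process simultaneously. After that, the covariance is needed only at fixed points, and a single inequality deals with both empirical norms.

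The individual devices are not new. The maximal inequality expresses the known type 2 property of the inclusion of functions of bounded variation into bounded functions (see \citealp{PX}); a related central limit theorem for monotone processes is Example 2.11.16 of \citet{VW}. Symmetrization and decoupling by averaging over splits are standard \citep{VW,DG}. The use of two simulated copies goes back to \citet{Hoeffding}; see \citet{BK}. From \citet{W} we retain the influence function, the comparison of norms through step functions, and the contiguity argument for local alternatives. Our contribution is to show that these elementary devices suffice.

Section~\ref{sec:method} recalls the procedure. Section~\ref{sec:asy} states the theorems, numbered as in \citet{W}. Section~\ref{sec:ex} explains the two points at which the printed statements need correction, and Section~\ref{sec:disc} concludes. Complete proofs follow in the Supplementary Material.

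\section{Methodology}\label{sec:method}

\subsection{Notation and null hypothesis of interest}

Let $O_i=(Y_i,A_i,W_i)$, $i=1,\dots,n$, be independent draws from $P_0$, where the outcome $Y$ and exposure $A$ are real and $W$ is a vector of covariates. We write $o=(y,a,w)$ for a generic value. The marginal laws of $A$ and $W$ are $F_0$ and $Q_0$, and $\s A_0$ is the support of $F_0$. The empirical versions of $P_0,F_0,Q_0$ are $\PP_n,F_n,Q_n$. We let $\mu_0(a,w):=E_0[Y\mid A=a,W=w]$, and we let $g_0$ be the density of the law of $(A,W)$ with respect to $F_0\times Q_0$.

We put $Pf:=\int f\,dP$ and $I_t(a):=1(a\le t)$, with $I_\infty=1$. For a function $f$ on $\R$, $\|f\|$ is its supremum norm, $\|f\|_{F,p}$ is its $L_p(F)$ norm for $p<\infty$, and $\|f\|_{F,\infty}$ is the supremum of $|f|$ over the support of $F$.

Under the usual identification conditions, the dose-response curve is $\theta_0(a):=\int\mu_0(a,w)\,dQ_0(w)$, which is assumed continuous on $\s A_0$. The null hypothesis $H_0$ is that $\theta_0$ is constant on $\s A_0$. The test is based on the primitive
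\[
\Omega_0(t):=\Gamma_0(t)-\gamma_0F_0(t),\qquad\text{where}\quad \Gamma_0(t):=\int I_t\theta_0\,dF_0,\quad \gamma_0:=\Gamma_0(\infty).
\]
This function vanishes identically under $H_0$.

\subsection{Estimating and testing the primitive function}

Independently of the data, split the indices into folds $\s V_{n,1},\dots,\s V_{n,V}$ whose sizes satisfy $|N_v-n/V|\le1$, with $V\ge2$ bounded. Let $\PP_{n,v}$ be the empirical distribution of fold $v$. The observations outside this fold form its training set, from which estimators $\mu_{n,v}$ and $g_{n,v}$ are computed. Let $F_{n,v}$ and $Q_{n,v}$ be the empirical laws of $A$ and $W$, either in the training set (the \emph{training convention}) or in the fold itself (the \emph{validation convention}). Both occur in \citet{W}, and we treat both.

The cross-fitted estimator, equation (2) of \citet{W}, can be written as
\begin{equation}\label{eq:est}
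\Omega_n^\circ(t):=\frac1V\sum_{v=1}^V\left[\Gamma_{n,v}(t)-F_{n,v}(t)\Gamma_{n,v}(\infty)\right],
\end{equation}
where
\[
\Gamma_{n,v}(t):=\frac1{N_v^2}\sum_{i,j\in\s V_{n,v}}I_t(A_i)\kappa_{n,v}(O_i,O_j),\qquad
\kappa_{n,v}(o,o'):=\frac{y-\mu_{n,v}(a,w)}{g_{n,v}(a,w)}+\mu_{n,v}(a,w').
\]
Given $(\mu,g,F,Q)$, set $\theta(a):=\int\mu(a,w)\,dQ(w)$ and $\gamma:=\int\theta\,dF$, and define
\begin{align}
D_t(o)&:=[I_t(a)-F(t)]\left[\frac{y-\mu(a,w)}{g(a,w)}+\theta(a)-\gamma\right]\nonumber\\
&\qquad+\int[I_t(u)-F(t)]\mu(u,w)\,dF(u)-2\int I_t(\theta-\gamma)\,dF.\label{eq:D}
\end{align}
We write $D_{t,0}^*$ for this function at $(\mu_0,g_0,F_0,Q_0)$, so that $P_0D^*_{t,0}=0$, and $D_{t,n,v}^*$ for this function at $(\mu_{n,v},g_{n,v},F_{n,v},Q_{n,v})$. The corresponding covariances are
\[
\Sigma_0(s,t):=P_0(D_{s,0}^*D_{t,0}^*),\qquad \Sigma_n(s,t):=\frac1V\sum_{v=1}^V\PP_{n,v}(D_{s,n,v}^*D_{t,n,v}^*).
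\]
The convention used for $\Sigma_n$ may differ from the one used in \eqref{eq:est}.

Throughout, $\epsilon_1,\epsilon_2,\dots$ are standard normal variables, independent of each other and of everything else. Given the data,
\begin{equation}\label{eq:Z}
Z_n(t):=\sum_{v=1}^V(VN_v)^{-1/2}\sum_{i\in\s V_{n,v}}\epsilon_iD_{t,n,v}^*(O_i)
\end{equation}
is a centered Gaussian process with covariance $\Sigma_n$. Fix $\alpha\in(0,1)$ and $p\in[1,\infty]$, and let $T_{n,\alpha,p}$ be the conditional $1-\alpha$ quantile of $\|Z_n\|_{F_n,p}$. The test rejects when
\[
S_n:=n^{1/2}\|\Omega_n^\circ\|_{F_n,p}>T_{n,\alpha,p}.
\]

\section{Asymptotic properties of the procedure}\label{sec:asy}

\subsection{Doubly-robust consistency}

The first two results use the following conditions.
\begin{description}
\item[(A1)] $E_0[Y^2]<\infty$, and $|\mu_0|\le K_0$ and $K_1\le g_0\le K_2$ for constants $K_0,K_1,K_2\in(0,\infty)$. With probability tending to one, all $\mu_{n,v}$ and $g_{n,v}$ obey the same bounds.
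\item[(A2)] For some $\mu_\infty$ and $g_\infty$ obeying these bounds, $\max_vP_0(\mu_{n,v}-\mu_\infty)^2$ and $\max_vP_0(g_{n,v}-g_\infty)^2$ are $\op(1)$.
\item[(A3)] $(\mu_\infty-\mu_0)(g_\infty-g_0)=0$ almost surely under $P_0$.
\end{description}

\begin{thm}[Consistency of the estimator]\label{thm:1}
Under (A1)--(A3), $\|\Omega_n^\circ-\Omega_0\|\inprob0$.
\end{thm}

\begin{thm}[Consistency of the test]\label{thm:2}
Under (A1)--(A3), $P_0(S_n>T_{n,\alpha,p})\to1$ whenever $H_0$ is false.
\end{thm}

\subsection{Asymptotically correct type I error rate}

The main results use two further conditions, which we compare with the printed ones in Section~\ref{sec:ex}.
\begin{description}
\item[(A4)] $(\mu_\infty,g_\infty)=(\mu_0,g_0)$, and $r_n:=\max_vP_0|(\mu_{n,v}-\mu_0)(g_{n,v}-g_0)|$ is $\op(n^{-1/2})$.
\item[(A5)] Either $\Sigma_n$ uses the validation convention, or $\max_v\iint|\mu_{n,v}-\mu_0|\,dF_n\,dQ_n\inprob0$.
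\end{description}

\begin{thm}[Weak convergence of the estimator]\label{thm:3}
Under (A1), (A2) and (A4),
\[
\sup_{t\in\R}\left|\Omega_n^\circ(t)-\Omega_0(t)-\PP_nD_{t,0}^*\right|=\op(n^{-1/2}).
\]
Moreover, $n^{1/2}(\Omega_n^\circ-\Omega_0)$ converges weakly in $\ell^\infty(\R)$, and hence in $\ell^\infty(\s A_0)$, to a tight centered Gaussian process $Z_0$ with covariance $\Sigma_0$.
\end{thm}

Let $H$ be the distribution function of $\|Z_0\|_{F_0,p}$, and let $T_{0,\alpha,p}$ be its $1-\alpha$ quantile.

\begin{thm}[Validity of the test]\label{thm:4}
Suppose that $H_0$, (A1), (A2), (A4) and (A5) hold, and that $H$ is continuous and strictly increasing near $T_{0,\alpha,p}$. Then $P_0(S_n>T_{n,\alpha,p})\to\alpha$.
\end{thm}

\subsection{Asymptotic behavior under local alternatives}

Now let the $n$ observations be drawn independently from $P_n$, where
\begin{equation}\label{eq:local}
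\int\left[n^{1/2}\big(dP_n^{1/2}-dP_0^{1/2}\big)-\tfrac12h\,dP_0^{1/2}\right]^2\longrightarrow0
\end{equation}
for a mean-zero $h\in L_2(P_0)$. Put $\overline Z_{0,h}(t):=Z_0(t)+P_0(hD_{t,0}^*)$.

\begin{thm}[Local limit of the estimator]\label{thm:5}
Suppose \eqref{eq:local}, and that $H_0$, (A1), (A2) and (A4) hold at $P_0$. Then, under $P_n$, $n^{1/2}\Omega_n^\circ$ converges weakly in $\ell^\infty(\R)$ to $\overline Z_{0,h}$.
\end{thm}

\begin{thm}[Local power]\label{thm:6}
Suppose \eqref{eq:local}, and that the conditions of Theorem~\ref{thm:4} hold at $P_0$. Then $P_n(S_n>T_{n,\alpha,p})\to P(\|\overline Z_{0,h}\|_{F_0,p}>T_{0,\alpha,p})$.
\end{thm}

\section{Two examples concerning the conditions}\label{sec:ex}

Our statements depart from the printed ones in two respects. First, condition (A4) of \citet{W} is printed with the absolute value outside the integral. The proof of Theorem 1 there identifies $r_n$ with the integral of the absolute value, and the later proofs rely on that bound. We have adopted this definition.

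Second, the main text of \citet{W} defines $F_{n,v}$ and $Q_{n,v}$ by the training convention, while the proof of Lemma 3 there expands them as sums over the validation fold. Under the validation convention, (A5) imposes nothing. Under the training convention, $\Sigma_n$ evaluates $\mu_{n,v}$ at exposures and covariates on which it was fitted, and (A2) says nothing about those values. This affects only Theorems~\ref{thm:4} and~\ref{thm:6}.

The next result shows that Theorem~\ref{thm:4} is false under either literal reading.

\begin{prop}\label{prop:ex}
Let $A$ and $W$ be independent and uniform on $[-1,1]$, and let $Y=AW$. Then $H_0$ holds, and $H$ is continuous and strictly increasing on $[0,\infty)$ with $H(0)=0$. In each of the following cases there are estimators satisfying (A1) and (A2), with limits $\mu_0$ and $g_0$, for which $P_0(S_n>T_{n,\alpha,p})\to1$:
\begin{enumerate}
\item[(a)] (A5) holds and $P_0[(\mu_{n,v}-\mu_0)(g_{n,v}-g_0)]=0$ for all $n$ and $v$;
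\item[(b)] $r_n=0$ and $\Sigma_n$ uses the training convention.
\end{enumerate}
\end{prop}

\section{Discussion}\label{sec:disc}

The large-sample theory of these tests rests on the fact that the influence function has bounded variation in the threshold. This also explains why atoms of the exposure cause no difficulty: large atoms lie on the quantile grid, and only the mass strictly between grid points has to be controlled. The argument uses the order of the real line, so it does not extend as it stands to multivariate exposures or to the general index classes of \citet{Hudson}.

The proof also isolates the role of the rate condition. By \eqref{eq:full} below, when (A1) and (A2) hold with the correct limits, the expansion in Theorem~\ref{thm:3} holds if and only if an explicit bias $B_n$ satisfies $\|B_n\|=\op(n^{-1/2})$. Finally, Proposition~\ref{prop:ex}(b) suggests computing $\Sigma_n$ with the validation convention whenever the regression estimator may overfit.

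\clearpage
\begin{center}
{\Large\textsc{Supplementary Material}}
\end{center}

\section*{Proof of Theorems}

Truncating $\mu_{n,v}$ and $g_{n,v}$ at the bounds in (A1) changes them only on an event of vanishing probability, so we assume that the bounds always hold. By passing to subsequences and relabeling, we take $V$ constant and the folds deterministic. We write $U(o):=C(1+|y|)$, where $C$ is a sufficiently large constant not depending on $n$. Thus $P_0U^2<\infty$. Since $g_0\ge K_1$, every function $f\ge0$ of $(a,w)$ satisfies
\begin{equation}\label{eq:change}
\iint f\,dF_0\,dQ_0=P_0(f/g_0)\le K_1^{-1}P_0f.
\end{equation}

We use the basic criterion for weak convergence \citep[Theorem 18.14]{vdV}. Bounded processes $X_n$ on a set $T$ converge weakly in $\ell^\infty(T)$ to a tight limit if (i) their finite-dimensional distributions converge, and (ii) for each $\eta>0$ there is a finite partition of $T$ such that, for all large $n$, $X_n$ oscillates by at most $\eta$ on every cell with probability at least $1-\eta$.

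Let $\s B$ be the set of functions $f(t)=\nu((-\infty,t])$, where $\nu$ is a finite signed measure on $\R$. We write $|df|$ for the total variation measure $|\nu|$, and $\tv(f):=|\nu|(\R)$. Note that $f(-\infty)=0$ and $|f(\infty)|\le\|f\|$. These functions are right-continuous, so the suprema below are measurable.

For $m\ge2$, let $t_k:=\inf\{t:F_0(t)\ge k/m\}$ for $0<k<m$, with $t_0:=-\infty$ and $t_m:=\infty$. The open intervals $J_k:=(t_{k-1},t_k)$, some of which may be empty, satisfy $F_0(J_k)\le1/m$. Set $\pi_m(t):=t_{k-1}$ for $t_{k-1}\le t<t_k$, and define the seminorm
\[
\omega_m(f):=\|f-f\circ\pi_m\|.
\]

\begin{lemma}[Maximal inequality]\label{lem:max}
For fixed $f_1,\dots,f_N\in\s B$,
\begin{equation}\label{eq:doob}
E\Big\|\sum_i\epsilon_if_i\Big\|^4\le16\Big[\sum_i\tv(f_i)^2\Big]^2.
\end{equation}
If instead the $f_i\in\s B$ are independent and identically distributed with $E\tv(f_1)^2<\infty$, and $\rho$ is either $\|\cdot\|$ or $\omega_m$, then
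\begin{align}
E\rho\Big(\sum_i(f_i-Ef_i)\Big)&\le3E\rho\Big(\sum_i\epsilon_if_i\Big),\label{eq:sym}\\
E\Big\|\frac1N\sum_i(f_i-Ef_i)\Big\|&\le6N^{-1/2}\big[E\tv(f_1)^2\big]^{1/2}.\label{eq:max}
\end{align}
\end{lemma}

\begin{proof}[\bfseries Proof of Lemma~\ref{lem:max}]
Discard any zero functions, and let $\nu_i$ be the measure of $f_i$. Draw independent points $\tau_i$ from $|\nu_i|/\tv(f_i)$, and put $x_i:=\tv(f_i)\,(d\nu_i/d|\nu_i|)(\tau_i)$. Then $|x_i|=\tv(f_i)$ and $f_i(t)=E[x_iI_t(\tau_i)]$. By Jensen's inequality, the left side of \eqref{eq:doob} is at most $E\sup_t|\sum_i\epsilon_ix_iI_t(\tau_i)|^4$. Condition on the $\tau_i$ and sort them. Each sum inside the supremum is now a partial sum of one sequence of independent centered normal variables, whose total variance is $\sigma^2:=\sum_i\tv(f_i)^2$. Doob's $L_4$ inequality gives the bound $(4/3)^4\cdot3\sigma^4\le16\sigma^4$.

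For \eqref{eq:sym}, let $f_i'$ be independent copies of the $f_i$, and let $s_i$ be the sign of $\epsilon_i$. Jensen's inequality and symmetry bound the left side by
\[
E\rho\Big(\sum_is_i(f_i-f_i')\Big)\le2E\rho\Big(\sum_is_if_i\Big)\le\frac2{E|\epsilon_1|}E\rho\Big(\sum_i\epsilon_if_i\Big).
\]
The last step is Jensen's inequality in the $|\epsilon_i|$, and $2/E|\epsilon_1|=(2\pi)^{1/2}<3$. Applying \eqref{eq:doob} conditionally on the $f_i$ then gives \eqref{eq:max}.
\end{proof}

In particular, $\|F_n-F_0\|$ and $\|F_{n,v}-F_0\|$ are $\Op(n^{-1/2})$. We next linearize $\Gamma_{n,v}$. Let $\bar\kappa$ be the kernel $\kappa_{n,v}$ with $(\mu_\infty,g_\infty)$ in place of the estimators, and define
\begin{gather*}
\bar\psi(o):=\int\bar\kappa(o,o')\,dP_0(o'),\qquad \bar q_t(o'):=\int I_t(a)\bar\kappa(o,o')\,dP_0(o),\\
\phi_t(o):=I_t(a)\bar\psi(o)+\bar q_t(o),\qquad B_{n,v}(t):=P_0\big[I_t\,(\mu_{n,v}-\mu_0)(g_0^{-1}-g_{n,v}^{-1})\big].
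\end{gather*}
The function $t\mapsto\phi_t(o)$ has total variation at most $U(o)$, and $\|B_{n,v}\|\le K_1^{-2}r_n$.

\begin{lemma}[First-order expansion]\label{lem:exp}
Under (A1) and (A2), uniformly over $t\in\R\cup\{\infty\}$,
\[
\Gamma_{n,v}(t)=\Gamma_0(t)+B_{n,v}(t)+(\PP_{n,v}-P_0)\phi_t+\op(n^{-1/2}).
\]
\end{lemma}

\begin{proof}[\bfseries Proof of Lemma~\ref{lem:exp}]
Let $O,O'$ be two new independent observations. By (A2) and \eqref{eq:change}, the difference $(\kappa_{n,v}-\bar\kappa)(O,O')$ tends to zero in probability. It is dominated by $U(O)$, so its second moment $e_n^2$ tends to zero.

Split the fold into a set $L$ of size $\lfloor N_v/2\rfloor$ and its complement $M$, with empirical distributions $\PP_L$ and $\PP_M$. Put
\[
\psi_M(o):=\int\kappa_{n,v}(o,o')\,d\PP_M(o'),\qquad q_t(o'):=\int I_t(a)\kappa_{n,v}(o,o')\,dP_0(o).
\]
By symmetry, the average of $\PP_L(I_t\psi_M)$ over all such splits is the average of $I_t(A_i)\kappa_{n,v}(O_i,O_j)$ over pairs $i\ne j$ in the fold. This differs from $\Gamma_{n,v}(t)$ by at most $2K_0/N_v$.

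We have $P_0(I_t\psi_M)=\PP_Mq_t$, and the equality in \eqref{eq:change} gives
\[
P_0q_t=P_0\big[I_t(\mu_0-\mu_{n,v})/g_{n,v}\big]+P_0\big[I_t\mu_{n,v}/g_0\big]=\Gamma_0(t)+B_{n,v}(t).
\]
Hence, for every split,
\begin{equation}\label{eq:split}
\PP_L(I_t\psi_M)=\Gamma_0(t)+B_{n,v}(t)+(\PP_L-P_0)(I_t\psi_M)+(\PP_M-P_0)q_t.
\end{equation}

On the right we replace $\psi_M$ by $\bar\psi$ and $q_t$ by $\bar q_t$. As a function of $t$, $I_t(A)(\psi_M-\bar\psi)(O)$ has total variation $|\psi_M-\bar\psi|(O)$. Its second moment is at most $e_n^2+K_0^2/|M|$, by the bias-variance decomposition given $O$ and the training set. The total variation of $(q_t-\bar q_t)(O')$ is at most $\int|\kappa_{n,v}-\bar\kappa|(o,O')\,dP_0(o)$, whose second moment is at most $e_n^2$. Apply \eqref{eq:max} to the first error given the training set and the observations in $M$, and to the second given the training set. The expected supremum of the total error is at most
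\[
6|L|^{-1/2}\big(e_n^2+K_0^2/|M|\big)^{1/2}+6|M|^{-1/2}e_n=o(n^{-1/2}).
\]
By the triangle inequality, the same bound holds for the average of the errors over all splits. Since $\PP_L$ and $\PP_M$ both average to $\PP_{n,v}$, averaging \eqref{eq:split} proves the lemma.
\end{proof}

\begin{lemma}[Tightness]\label{lem:tight}
Let $X_n$ be either $Z_n$ or the process $G_n(t):=n^{1/2}\PP_nD_{t,0}^*$. Under (A1),
\[
E\|X_n\|=O(1)\qquad\text{and}\qquad\lim_{m\to\infty}\limsup_{n\to\infty}E\,\omega_m(X_n)=0.
\]
\end{lemma}

\begin{proof}[\bfseries Proof of Lemma~\ref{lem:tight}]
Each of the three terms in \eqref{eq:D}, as a function of $t$, belongs to $\s B$. With $\delta_a$ the point mass at $a$, they give
\begin{equation}\label{eq:dom}
|dD_\cdot(o)|\le U(o)(\delta_a+F).
\end{equation}
Also, $F_{n,v}$ is bounded as a measure by a constant multiple of $F_n$. Using \eqref{eq:Z} for $Z_n$ and \eqref{eq:sym} for $G_n$, and enlarging $C$, it therefore suffices to treat $X_n=n^{-1/2}\sum_i\epsilon_if_i$, where the $f_i$ are functions of the data with $|df_i|\le U(O_i)(\delta_{A_i}+F_n+F_0)$.

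For a Borel set $J$, we then have $n^{-1}\sum_i\{|df_i|(J)\}^2\le3\lambda_n(J)$, where
\[
\lambda_n(J):=\frac1n\sum_{i=1}^nU(O_i)^2(\delta_{A_i}+F_n+F_0)(J).
\]
By the law of large numbers, $\lambda_n(J)$ converges in mean to
\[
\lambda(J):=E_0[U(O)^21(A\in J)]+2F_0(J)P_0U^2.
\]
The first claim follows from \eqref{eq:doob} with $J=\R$. For the second, apply \eqref{eq:doob} to the measures $df_i$ restricted to $J_k$, and sum over $k$:
\[
E[\omega_m(X_n)^4\mid O_1,\dots,O_n]\le144\sum_{k=1}^m\lambda_n(J_k)^2\le144\,\lambda_n(\R)\max_k\lambda_n(J_k).
\]
By the Jensen and H\"older inequalities, $\limsup_nE\,\omega_m(X_n)\le4[\lambda(\R)\max_k\lambda(J_k)]^{1/4}$. This tends to zero as $m\to\infty$, because $\lambda$ is a finite measure, $\lambda\ll F_0$, and $F_0(J_k)\le1/m$.
\end{proof}

\begin{proof}[\bfseries Proof of Theorem~\ref{thm:1}]
By (A1) and (A2), $r_n\inprob P_0|(\mu_\infty-\mu_0)(g_\infty-g_0)|$, which is zero by (A3). Lemma~\ref{lem:exp} and \eqref{eq:max} now give
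\begin{equation}\label{eq:cons}
\|\Gamma_{n,v}-\Gamma_0\|\inprob0.
\end{equation}
Substitute this and $\|F_{n,v}-F_0\|\inprob0$ into \eqref{eq:est}.
\end{proof}

\begin{proof}[\bfseries Proof of Theorem~\ref{thm:2}]
By Markov's inequality and Lemma~\ref{lem:tight},
\begin{equation}\label{eq:T}
T_{n,\alpha,p}\le\alpha^{-1}E[\|Z_n\|\mid O_1,\dots,O_n]=\Op(1).
\end{equation}
On the other hand, $n^{-1/2}S_n\ge\|\Omega_0\|_{F_n,1}-\|\Omega_n^\circ-\Omega_0\|\inprob\|\Omega_0\|_{F_0,1}$. It remains to show that this limit can be zero only under $H_0$.

Suppose that the zeros of $\Omega_0$ have full $F_0$-measure. For any $t$ there are then zeros $u_j\le t$, possibly equal to $-\infty$, with $F_0((u_j,t])\to0$. Thus $|\Omega_0(t)|\le2K_0F_0((u_j,t])\to0$. Hence the measure $(\theta_0-\gamma_0)\,dF_0$ vanishes, and continuity gives $\theta_0=\gamma_0$ on $\s A_0$.
\end{proof}

\begin{proof}[\bfseries Proof of Theorem~\ref{thm:3}]
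At first we use only (A1), (A2) and $(\mu_\infty,g_\infty)=(\mu_0,g_0)$. With $\Delta:=\Gamma_{n,v}-\Gamma_0$, the $v$th bracket in \eqref{eq:est} equals
\[
\Omega_0(t)+\Delta(t)-F_0(t)\Delta(\infty)-\gamma_0(F_{n,v}-F_0)(t)-\Delta(\infty)(F_{n,v}-F_0)(t).
\]
The last term is uniformly $\op(n^{-1/2})$ by \eqref{eq:cons}. Insert Lemma~\ref{lem:exp} in the others and average over $v$. Under either convention, $V^{-1}\sum_v\PP_{n,v}$ and $V^{-1}\sum_vF_{n,v}$ give every observation weight $n^{-1}+O(n^{-2})$. They may therefore be replaced by $\PP_n$ and $F_n$ at a uniform cost of $\Op(n^{-1})$.

Here $\bar\psi=(y-\mu_0)/g_0+\theta_0$ and $\bar q_t(o)=\int I_t(u)\mu_0(u,w)\,dF_0(u)$, so that
\[
\phi_t-F_0(t)\phi_\infty-\gamma_0[I_t-F_0(t)]=D_{t,0}^*+2\Omega_0(t).
\]
Writing $B_n(t):=V^{-1}\sum_v[B_{n,v}(t)-F_0(t)B_{n,v}(\infty)]$, we conclude that, uniformly in $t$,
\begin{equation}\label{eq:full}
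\Omega_n^\circ(t)-\Omega_0(t)=\PP_nD_{t,0}^*+B_n(t)+\op(n^{-1/2}).
\end{equation}
Under (A4), $\|B_n\|\le2K_1^{-2}r_n=\op(n^{-1/2})$, which proves the first assertion. Finally, $G_n$ satisfies (i) by the central limit theorem and (ii) by Lemma~\ref{lem:tight}, so it converges weakly to $Z_0$.
\end{proof}

Since tightness of $Z_n$ is already known, we need its covariance only at fixed points.

\begin{lemma}[Pointwise consistency of the covariance]\label{lem:cov}
Under (A1), (A2), (A4) and (A5), $\Sigma_n(s,t)\inprob\Sigma_0(s,t)$ for all $s,t\in\R$.
\end{lemma}

\begin{proof}[\bfseries Proof of Lemma~\ref{lem:cov}]
By the Cauchy--Schwarz inequality and the law of large numbers, it suffices to show that $E\,\PP_{n,v}(D_{t,n,v}^*-D_{t,0}^*)^2\to0$ for each $t$. By exchangeability within the fold, this is the second moment of $(D_{t,n,v}^*-D_{t,0}^*)(O_i)$ for any one $i\in\s V_{n,v}$. That variable is dominated by $4U(O_i)$, so it is enough that it tend to zero in probability.

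Now $D_{t,n,v}^*(O_i)$ is a fixed polynomial in $Y_i$, $I_t(A_i)$, $\mu_{n,v}(A_i,W_i)$, $1/g_{n,v}(A_i,W_i)$, $F_{n,v}(t)$ and the averages
\[
\int\mu_{n,v}(A_i,w)\,dQ_{n,v}(w),\quad\int I_s(u)\mu_{n,v}(u,W_i)\,dF_{n,v}(u),\quad\iint I_s\mu_{n,v}\,dF_{n,v}\,dQ_{n,v}
\]
for $s\in\{t,\infty\}$. We check that each argument is within $\op(1)$ of its counterpart in $D_{t,0}^*(O_i)$. Only the averages need comment. With $\mu_0$ in place of $\mu_{n,v}$, the claim follows from Chebyshev's inequality given $O_i$. Indeed, the summands are bounded, all but a fraction $O(n^{-1})$ of them have the required mean, and all but a fraction $O(n^{-1})$ of pairs of them are independent.

It remains to bound the mean absolute error made in replacing $\mu_{n,v}$ by $\mu_0$. Under the validation convention, every argument $(A_j,W_l)$ is independent of the training set. By \eqref{eq:change}, the error is then at most $\max(1,K_1^{-1})E\,P_0|\mu_{n,v}-\mu_0|$. Under the training convention, averaging over $i$ bounds it by a constant times $E\iint|\mu_{n,v}-\mu_0|\,dF_n\,dQ_n$. These bounds tend to zero by (A2) and (A5), respectively, and bounded convergence.
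\end{proof}

\begin{proof}[\bfseries Proof of Theorem~\ref{thm:4}]
Let $X_n$ be either $n^{1/2}\Omega_n^\circ$ or $Z_n$. We first show that
\begin{equation}\label{eq:norm}
\|X_n\|_{F_n,p}-\|X_n\|_{F_0,p}\inprob0.
\end{equation}
Both processes are step functions that start at zero and jump only at the $A_i$, which lie in $\s A_0$ almost surely. For $p=\infty$ the two norms are therefore equal. For $p<\infty$, comparison with $X_n\circ\pi_m$, which is constant on each of $m$ intervals, gives
\[
\big|\|X_n\|_{F_n,p}-\|X_n\|_{F_0,p}\big|\le2\omega_m(X_n)+\|X_n\|\big(2m\|F_n-F_0\|\big)^{1/p}.
\]
Let $n\to\infty$ and then $m\to\infty$. Lemma~\ref{lem:tight}, together with $\|n^{1/2}\Omega_n^\circ-G_n\|=\op(1)$, yields \eqref{eq:norm}. The map $\|\cdot\|_{F_0,p}$ is Lipschitz on the closed subspace of right-continuous functions in $\ell^\infty(\R)$. Hence Theorem~\ref{thm:3} gives, without using (A5),
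\begin{equation}\label{eq:stat}
S_n\indist\|Z_0\|_{F_0,p}.
\end{equation}

Next let $Z_n'$ be a second copy of \eqref{eq:Z}, with the same data and new multipliers. Given the data, the values of $(Z_n,Z_n')$ at finitely many points have characteristic function $\exp\{-(x^\top\Sigma_nx+z^\top\Sigma_nz)/2\}$, where $\Sigma_n$ is restricted to those points. Lemma~\ref{lem:cov} and bounded convergence give (i) for the pair, viewed as a process on two copies of $\R$, and Lemma~\ref{lem:tight} gives (ii). Thus $(Z_n,Z_n')$ converges weakly to two independent copies of $Z_0$.

Let $H_n$ be the conditional distribution function of $\|Z_n\|_{F_n,p}$. By \eqref{eq:norm}, at each continuity point $x$ of $H$,
\[
EH_n(x)\to H(x),\qquad E[H_n(x)^2]=P\big(\|Z_n\|_{F_n,p}\le x,\ \|Z_n'\|_{F_n,p}\le x\big)\to H(x)^2.
\]
Therefore $H_n(x)\inprob H(x)$. For all small $\eta>0$, the points $T_{0,\alpha,p}\pm\eta$ are continuity points with $H(T_{0,\alpha,p}-\eta)<1-\alpha<H(T_{0,\alpha,p}+\eta)$. It follows that
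\begin{equation}\label{eq:quant}
T_{n,\alpha,p}\inprob T_{0,\alpha,p}.
\end{equation}
By \eqref{eq:stat} and Slutsky's lemma, the rejection probability tends to $1-H(T_{0,\alpha,p})=\alpha$.
\end{proof}

\begin{proof}[\bfseries Proof of Theorems~\ref{thm:5} and~\ref{thm:6}]
As in \citet{W}, we use two standard consequences of \eqref{eq:local} \citep[Lemma 3.10.11 and Theorem 3.10.12]{VW}. First, $P_n^n$ is contiguous to $P_0^n$. Second, if $n^{1/2}(\PP_n-P_0)$, indexed by a class with $\sup_f|P_0f|<\infty$, has a tight weak limit under $P_0$, then under $P_n$ it converges to that limit shifted by $f\mapsto P_0(hf)$.

We proved that $G_n$ converges to $Z_0$ under $P_0$, so it converges to $\overline Z_{0,h}$ under $P_n$. By contiguity, $\|n^{1/2}\Omega_n^\circ-G_n\|$ still tends to zero in probability, which proves Theorem~\ref{thm:5}.

Contiguity also preserves \eqref{eq:norm} and \eqref{eq:quant}. Theorem~\ref{thm:6} follows provided that $\|\overline Z_{0,h}\|_{F_0,p}$ has no atom at $T_{0,\alpha,p}$. If it had one, then for some $\eta_n\downarrow0$ the events $\{|S_n-T_{0,\alpha,p}|<\eta_n\}$ would eventually have $P_n$-probability bounded away from zero. Their $P_0$-probability tends to zero by \eqref{eq:stat} and the continuity of $H$ at $T_{0,\alpha,p}$, contradicting contiguity.
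\end{proof}

\begin{proof}[\bfseries Proof of Proposition~\ref{prop:ex}]
Here $\mu_0(a,w)=aw$, $g_0=1$ and $\theta_0=0$. We have $D_{t,0}^*(o)=wb(t)$, where $b(t):=\int I_t(u)u\,dF_0(u)$ equals $(t^2-1)/4$ on $[-1,1]$ and zero elsewhere. Thus $\|Z_0\|_{F_0,p}$ is distributed as a positive multiple of $|\epsilon_1|$, which gives the claims about $H$.

(a) Let $c_n:=n^{-1/8}/2$, $\mu_{n,v}:=\mu_0+c_n$ and $g_{n,v}(a,w):=1+c_na$. Conditions (A1), (A2) and (A5) hold, and the product of the errors has mean $c_n^2E_0[A]=0$. However, uniformly in $t$,
\[
B_{n,v}(t)=c_n^2\int\frac{I_t(a)\,a}{1+c_na}\,dF_0(a)=c_n^2b(t)+O(c_n^3).
\]
Since $n^{1/2}c_n^2\to\infty$, \eqref{eq:full} gives $\|c_n^{-2}\Omega_n^\circ-b\|\inprob0$. Hence $S_n$ diverges in probability, while $T_{n,\alpha,p}=\Op(1)$ by \eqref{eq:T}.

(b) Let $g_{n,v}:=1$. Let $\mu_{n,v}(a,w):=0$ if $a$ is a training exposure or $w$ is a training covariate, and $\mu_{n,v}(a,w):=aw$ otherwise. Then $\mu_{n,v}=\mu_0$ almost everywhere, so (A1), (A2) and (A4) hold with $r_n=0$. Every integral of $\mu_{n,v}$ against the training marginals is zero, and almost surely so is every residual in fold $v$. Thus $\Sigma_n=0$ and $T_{n,\alpha,p}=0$, whereas $P_0(S_n>0)\to1$ by \eqref{eq:stat}.
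\end{proof}

\end{document}
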